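# No constant-factor acceleration of reweighted nuclear norm minimization in worst-case operator complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Wei accelerated the reweighted nuclear norm minimization (RNNM) algorithm, and on some test problems reached the same accuracy in about half the time. We prove that no fixed percentage can be saved in the worst case when cost is counted in applications of the measurement operator and its adjoint. For every $0<p<1$ and every $T$ we construct slightly noisy recovery problems of size polynomial in $T$. On them RNNM, started at zero with unit step, recovers the matrix to any fixed accuracy in $T+O(\log T)$ iterations, with high probability. Any randomized algorithm that makes fewer than the $2T$ operator calls of $T$ iterations has relative error at least $0.7$ with high probability, even if each call handles polynomially many inputs. For a constant smoothing parameter, RNNM still succeeds under inverse-polynomial errors in the diagonal entries of its iterates.

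*Keywords:* Matrix rank minimization; Schatten $p$-norm; Acceleration; Query lower bound

## 1. Introduction

A low rank matrix is often recovered from linear measurements by solving

$$\min_X\ \mathrm P_0(X):=\lambda\|X\|_p^p+f(X),\qquad f(X):=\tfrac12\|\mathcal A(X)-b\|_2^2,\tag{1}$$

where $\|X\|_p^p=\sum_i\sigma_i(X)^p$ and $0<p<1$. The RNNM algorithm [2] alternates a gradient step on $f$ with a weighted shrinkage of the singular values. Lin and Wei [1] added a further descent step and observed savings of about 50% on some instances. Other accelerated variants have followed [3].

In this paper we ask how much of such a saving can be guaranteed. For $p=1$, FISTA [4] matches the objective value of $T$ plain iterations, up to a fixed tolerance, in $O(\sqrt T)$ iterations. We show that for every $p<1$ only $O(\log T)$ of the $T$ iterations can be saved in the worst case. This holds for every method that reaches $\mathcal A$ through products with $\mathcal A$ and $\mathcal A^*$, however much other computation it performs.

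Earlier lower bounds do not answer this question. Those for nonconvex optimization [5], including the recent sharp exponents under higher-order smoothness [6,7], concern stationary points of specially designed functions. Hamaguchi, Marumo and Takeda [8] proved that proximal gradient descent has optimal order among deterministic first-order methods, using a quadratic over a designed polytope. These results do not treat (1), and they lose constant factors, so they cannot exclude a saving of 50%.

Celentano, Montanari and Wu [9] obtained iteration-by-iteration bounds for statistical estimation. These apply to a restricted class of first-order methods and are attained by a message passing algorithm. Simchowitz, El Alaoui and Recht [10] allow arbitrary matrix-vector algorithms, but treat eigenvector problems, again up to constant factors. Our bound covers arbitrary randomized and parallel algorithms, and RNNM itself attains its leading constant.

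The construction rests on a feature of the shrinkage operator in [1, Definition 1]. Its weights belong to positions in the sorted list of singular values. When one group of singular values overtakes another, the weights change hands, and a very small signal is restored to full strength in a single iteration. We combine this observation with three existing ideas: chains that reveal one hidden direction per round [5,11], the truncated likelihood ratios of [10], and the encoding of signs by pairs of variables in hardness proofs for $\ell_p$ minimization [12].

Section 2 fixes the model and Section 3 states the results. Section 4 constructs the instance. Sections 5, 6 and 7 analyze the original algorithm, the objective function and arbitrary algorithms, respectively. Section 8 completes the proofs, and Section 9 concludes.

## 2. Preliminaries

As in [1], ORNNM denotes the original algorithm, and we normalize $\|\mathcal A\|\le1$. Minimizing the auxiliary function $\mathrm Q$ of [1] over each of its blocks in turn gives the following iteration.

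**Definition 1.** Let $\varepsilon_0>0$, let $\varepsilon_t\in(0,\varepsilon_0]$, and put $g_t(x)=\lambda p(x+\varepsilon_t)^{p-1}$. ORNNM starts at $X^0=0$, computes the singular value decomposition $Z^t:=X^t-\nabla f(X^t)=U\Sigma V^T$, and sets

$$X^{t+1}=U\operatorname{Diag}\big\{(\sigma_i(Z^t)-g_t(\sigma_i(X^t)))_+\big\}V^T.\tag{2}$$

We call $g_t(\sigma_i(X^t))$ the *weights*. The $\varepsilon_t$ may be chosen adaptively. The singular vectors of a diagonal matrix are taken to be signed coordinate vectors, with ties ordered arbitrarily.

**Definition 2.** A *call of width $B$* applies either $\mathcal A$ or $\mathcal A^*$ to at most $B$ inputs chosen simultaneously. An *algorithm* knows $b$ and all parameters, and learns about $\mathcal A$ only through calls. It may use randomness and unlimited exact computation.

Since $\mathcal A(X^0)=0$, the first $t$ iterates of ORNNM and their objective values cost $2t$ calls of width one.

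Write $P_V$ for the orthogonal projection onto $V$, and set $\operatorname{sign}0=1$. We use the standard conditioning rules for random matrices [10,14,15]. Independent matrices that are queried adaptively remain independent given the queries and answers. Under this conditioning, for any known vector $x$:

- **(F1)** If a Haar orthogonal matrix $O$ is known on a subspace $V$, then $Ox=OP_Vx+\|x-P_Vx\|\zeta$, with $\zeta$ uniform on the unit sphere of $(OV)^\perp$. A query $y$ to $O^T$ makes $O$ known at $O^Ty$.
- **(F2)** If a standard Gaussian matrix $G$ has been queried on $V$, and $G^T$ on $Y$, then $Gx$ is Gaussian with covariance $\|x-P_Vx\|^2P_{Y^\perp}$.

**Lemma 1.** *There is an absolute $c_0\in(0,1/2)$ such that the following holds for large $d$. Let $U,V\subset\mathbb R^d$ be subspaces of dimension at most $c_0d$. Let $\mu\in V$, $\|\mu\|\le0.11$, $r=(1-\|\mu\|^2)^{1/2}$ and $y=\mu+r\zeta$, with $\zeta$ uniform on the unit sphere of $V^\perp$. With probability at least $1-e^{-c_0d}$,*

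$$\|P_Uy\|\le\|\mu\|+0.01,\qquad\|P_U\operatorname{sign}y\|\le0.1\sqrt d .$$

**Proof.** Put $\tau=10^{-6}$. Write $\zeta=P_{V^\perp}\xi/\|P_{V^\perp}\xi\|$ with $\xi$ standard Gaussian, and let $y'=\sqrt d\,\mu+r\xi$. For small $c_0$, the following hold together with the stated probability:

- $\|\sqrt d\,\zeta-\xi\|\le\tau^2\sqrt d$ and $\|P_U\xi\|\le\tau\sqrt d$, by Gaussian concentration.
- At most $2\tau d$ entries of $y'$ lie in $[-\tau,\tau]$, by Hoeffding's inequality.
- $\|P_U(\operatorname{sign}y'-\mathbb E\operatorname{sign}y')\|\le\tau\sqrt d$, by Hoeffding's inequality on a $\frac12$-net of the unit sphere of $U$.

The first item gives the first assertion. It also shows that $\sqrt d\,y$ and $y'$ differ by $\tau$ or more in at most $\tau^2d$ entries. Their signs therefore differ in at most $3\tau d$ entries. Moreover $|\mathbb E\operatorname{sign}y'_i|\le\sqrt{2d/\pi}\,|\mu_i|/r$, so $\|\mathbb E\operatorname{sign}y'\|\le0.089\sqrt d$. The second assertion follows from $0.089+\tau+\sqrt{12\tau}<0.1$. ∎

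## 3. A lower bound for accelerating the original RNNM algorithm

**Theorem 1.** *For each $p\in(0,1)$ there is $c_p>0$ with the following property. Given $\lambda,\varepsilon_0>0$ and $\eta\in(0,1)$, there is $C$ such that for all integers $T,B\ge1$ there exist $n\le C(TB)^{62}$, a vector $b$ and a random pair $(\mathcal A,X_*)$. Here $X_*\in\mathbb R^{n\times n}$ has rank at most $\eta n$, $\min\mathrm P_0\ge\|b\|^2/C$, and the following hold.*

*(a) With probability at least $1-\eta$, we have $\|\mathcal A\|\le1$ and $\|\mathcal A(X_*)-b\|\le\eta\|b\|$, and every run of ORNNM has an iterate with $t\le T+C\log(2TB)$ and*

$$\|X^t-X_*\|_F\le\eta\|X_*\|_F,\qquad\mathrm P_0(X^t)\le(1+\eta)\min\mathrm P_0 .$$

*(b) For every algorithm making fewer than $2T$ calls of width $B$, the output $\hat X$ satisfies, with probability at least $1-\eta$,*

$$\|\hat X-X_*\|_F\ge0.7\|X_*\|_F,\qquad\mathrm P_0(\hat X)\ge(1+c_p)\min\mathrm P_0 .$$

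The iterates on these instances are diagonal. For constant smoothing, their behavior does not depend on exact arithmetic.

**Theorem 2.** *If only runs with $\varepsilon_t\equiv\varepsilon_0$ are considered, the instances can be chosen so that Theorem 1 holds even when an adversary changes every diagonal entry by up to $(TB)^{-140}/C$ after each iteration.*

Fix a rule for choosing $\varepsilon_t$ from the run so far. Let $\mathcal N_p(t,B,\eta)$ be the least number of calls of width $B$ with which some algorithm achieves

$$\mathrm P_0(\hat X)\le\min_{j\le t}\mathrm P_0(X^j)+\eta\|b\|^2$$

with probability at least $1/2$ on every instance with $\|\mathcal A\|\le1$, of any size.

**Corollary 1.** *We have $\mathcal N_1(t,1,\eta)\le2\lceil\sqrt{2t/\eta}\,\rceil$. For $0<p<1$ there are $\eta_0,C>0$, depending only on $p,\lambda,\varepsilon_0$, such that for $0<\eta\le\eta_0$,*

$$2t-C\log(2tB)\le\mathcal N_p(t,B,\eta)\le2t .$$

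## 4. Construction of the instance

The instance consists of a clock, a row of relay blocks and a target block. In each iteration the clock overtakes one relay block, which moves a hidden sign vector one block forward. The last sign vector tells the target block where $X_*$ is supported.

Put $\alpha=g_0(0)$, and note that $g_t(x)\le\alpha$ for $x\ge\varepsilon_0$. We first choose a large constant $\ell$ depending on $p,\lambda,\varepsilon_0,\eta$. We then take $d=C_0(TB)^2$ with $C_0$ a large integer. Unless stated otherwise, $O(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$, with constants depending only on $p,\lambda,\varepsilon_0,\eta,\ell$. For vectors they are meant entrywise. Set

$$K=T+1,\quad\Lambda=d^9,\quad\Delta=\Lambda^{p-1},\quad\kappa=d^{-7},\quad\kappa'=d^{-13}\Delta,\quad M=d^{30},\quad N=dM,$$

$$a_k=\tfrac{\lambda p}2\big(k^{p-1}-(k+\tfrac12)^{p-1}\big)\Delta,\qquad a_*=\kappa'a_K/M .$$

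For $k\le K$ we have $a_k=O(\Delta)$ and $a_k=\Omega(d^{-2}\Delta)$. Hence $a_*=\Omega(d^{-63})$. The two theorems differ only in a parameter $h$ and the permitted error $\delta$:

- **Case I** (Theorem 1): $h=1$ and $\delta=0$.
- **Case II** (Theorem 2): $h=(\alpha-d^{-3}a_*)/\ell$ and $\delta=d^{-70}$.

In both cases $\alpha/(2\ell)\le h\le1$ and $\delta=O(d^{-7}a_*)$.

**Hidden matrices.** Let $O_1,\dots,O_{2T}$ be independent Haar orthogonal $d\times d$ matrices. Define

$$Q_k=O_{2k}O_{2k-1},\qquad\nu_1=\mathbf 1,\qquad\nu_{k+1}=\operatorname{sign}(Q_k\nu_k),\qquad\nu=\nu_K .$$

Put $s=\lfloor c_0d/4\rfloor$ and $\rho=d^{-4}$. Given the $O_j$, let $G\in\mathbb R^{s\times d}$ have independent centered Gaussian rows with covariance $I-(1-\rho^2)\nu\nu^T/d$.

**Variables.** We write a pair of diagonal entries of $X$ as $(m+u,m-u)$. The diagonal contains:

- the *clock* $z\in\mathbb R^d$;
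- *relay blocks* $k=1,\dots,K$, each of $d$ pairs, with coordinates $m_k,u_k\in\mathbb R^d$;
- the *target block* of $N$ pairs, with coordinates $m,u\in\mathbb R^N$;
- padding entries, enough to make $n\ge N/\eta$ while $n=O(N)$.

Split $u$ into copies $u^{(1)},\dots,u^{(M)}\in\mathbb R^d$ with average $\bar u$. Let $X^\circ$ be $X$ with the clock, relay and target entries set to zero.

**Measurements.** We define $\mathcal A$ and $b$ by writing $f$ as a sum of squares, with one measurement for each scalar square:

$$\begin{aligned}
f(X)={}&\tfrac12\|X^\circ\|_F^2+\tfrac1{2\Lambda}\|z-\Lambda^2\mathbf 1\|^2+\sum_{k=1}^K\Big(\|m_k-(k+\tfrac12)\Lambda\mathbf 1\|^2+(1-6\kappa)\|u_k\|^2\Big)\\
&+\kappa\|u_1-\Delta\mathbf 1\|^2+\kappa\sum_{k=1}^T\|O_{2k-1}u_k-O_{2k}^Tu_{k+1}\|^2+\kappa'\|\bar u-u_K\|^2\\
&+h\|m-\ell\mathbf 1\|^2+\frac M{18d}\|G\bar u\|^2+\frac12\sum_{i=1}^M\|u^{(i)}-\bar u\|^2 .
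\end{aligned}\tag{3}$$

The vector $b$ is deterministic. Denote the sum of the last two terms by $\langle u,Wu\rangle$, so that

$$(Wu)^{(i)}=\frac{G^TG\bar u}{18d}+\frac{u^{(i)}-\bar u}2 .$$

Let $\hat\nu\in\mathbb R^N$ consist of $M$ copies of $\nu$. The matrix $X_*$ has $m=\ell\mathbf 1$, $u=\ell\hat\nu$ and all other entries zero. Thus it has exactly $N$ nonzero entries, each equal to $2\ell$. We call their positions the *support*.

**Lemma 2.** *There is an absolute $\beta\in(0,1)$ such that the following event $\mathcal E$ has probability $1-o(1)$.*

1. *$\|G\|\le3\sqrt d$ and $\|G\nu\|\le2\rho d$.*
2. *Every entry of every $Q_k\nu_k$ has absolute value at least $d^{-3}$.*
3. *If $\nu'\in\{\pm1\}^d$ and $|\langle\nu',\nu\rangle|\le d/10$, then $G\nu'$ has distance at least $\beta d$ from the span of any set of at most $s/2$ columns of $G$.*

**Proof.** Item 1 follows from the usual Gaussian norm bounds. Each $Q_k\nu_k$ is uniform on the sphere of radius $\sqrt d$, so item 2 fails with probability $O(Td^{-2})$.

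For item 3 fix $\nu$, $\nu'$ and a set $J$ of columns, so that $|J|\le s/2\le d/10$. Given these columns, $G\nu'$ is Gaussian with mean in their span. Its entries are independent, with a common variance of at least

$$\operatorname{dist}^2\big(\nu',\operatorname{span}\{\nu,e_j:j\in J\}\big)\ge0.9d-\frac{(0.2d)^2}{0.9d}\ge\frac d2 .$$

The distance in item 3 therefore stochastically dominates $\sqrt{d/2}\,\chi_k$, where $\chi_k$ is a chi variable with $k\ge s/2\ge c_0d/10$ degrees of freedom. Since $\Pr(\chi_k\le x\sqrt k)\le(x\sqrt e)^k$, a small $\beta$ makes the failure probability at most $5^{-d}$. There are at most $4^d$ pairs $(\nu',J)$. ∎

Let $\|\cdot\|_{\rm av}$ denote the root mean square of the entries of a vector. Since $\|\bar u\|\le\sqrt d\,\|u\|_{\rm av}$, on $\mathcal E$ we have

$$0\preceq W\preceq\tfrac12I,\qquad\|(I-W)u\|_\infty\le\|u\|_\infty+\sqrt d\,\|u\|_{\rm av},\qquad\|W\hat\nu\|_\infty\le d^{-3}.\tag{4}$$

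A pair contributes $m^2+u^2$ to $\frac12\|X\|_F^2$. Apply $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ to the coupling terms in the second line of (3). The quadratic part of $f$ is then at most $\frac12\|X\|_F^2$, so $\|\mathcal A\|\le1$ on $\mathcal E$. Substitution in (3) also gives, on $\mathcal E$,

$$\|b\|^2=2f(0)=2h\ell^2N+O(d^{28}),\qquad f(X_*)=o(N).\tag{5}$$

## 5. Convergence analysis of the original algorithm

Throughout this section we assume $\mathcal E$. Tildes denote the coordinates of $Z=X-\nabla f(X)$. In pair coordinates the gradient step subtracts half of the partial derivative. Thus $Z^\circ=0$, all iterates are diagonal, and

$$\begin{aligned}
\tilde z&=z+\Lambda\mathbf 1-z/\Lambda,\qquad\tilde m_k=(k+\tfrac12)\Lambda\mathbf 1,\qquad\tilde m=(1-h)m+h\ell\mathbf 1,\\
\tilde u_k&=\kappa(4u_k+Q_{k-1}u_{k-1}+Q_k^Tu_{k+1})\quad(k<K),\\
\tilde u_K&=\kappa(5u_K+Q_Tu_T)+\kappa'(\bar u-u_K),\\
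\tilde u^{(i)}&=((I-W)u)^{(i)}+\tfrac{\kappa'}M(u_K-\bar u),
\end{aligned}\tag{6}$$

where $Q_0u_0$ stands for $\Delta\mathbf 1$.

**Lemma 3.** *Let $1\le t\le d$. Suppose that the target entries of $X^j$ and $Z^j$ have absolute value at most $3\ell$ for all $j<t$. Then in $X^t$ the clock entries are within $2dt$ of $t\Lambda$, the entries of block $k$ equal $(k+\frac12)\Lambda+O(1)$, and*

$$u_k^t=\begin{cases}a_k\nu_k+O(d^{-6}\Delta),&t=k+1,\\O(d^{-6}\Delta),&\text{otherwise.}\end{cases}\tag{7}$$

*In Case I, each block $k>t$ has all its entries equal, and so does the target block if $t\le K$.*

**Proof.** All weights in the first iteration equal $\alpha$, so (6) gives the case $t=1$. Consider the step from $t$ to $t+1$.

The clock and relay entries are the largest entries of both $X^t$ and $Z^t$. Their weights are at most $\alpha$, and none is truncated to zero. By (6), the claims about their levels follow, the clock error growing by at most $2d$.

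Each of these entries of $X^t$ is within $2d^2$ of its nominal level $x_0\ge\Lambda$. It therefore supplies the weight

$$\lambda px_0^{p-1}+O(d^2\Lambda^{p-2})=\lambda px_0^{p-1}+O(d^{-7}\Delta).\tag{8}$$

For large $d$, (7) gives $\|u_k^t\|_\infty\le(\lambda p+1)\Delta$. Hence $\tilde u_k=O(d^{-13/2}\Delta)$, with a constant independent of the one in (7).

A block $k\ne t$ occupies the same positions in the sorted lists of $X^t$ and $Z^t$. By (8) its weights agree up to $O(d^{-7}\Delta)$, so $u_k^{t+1}=O(d^{-6}\Delta)$.

Now let $k=t\le K$. This block lies above the clock in $X^t$ and below it in $Z^t$. Its $d$ larger entries therefore receive weights from level $(t+\frac12)\Lambda$, and its $d$ smaller entries receive weights from level $t\Lambda$. By (6) and (7),

$$\tilde u_t=\kappa a_{t-1}Q_{t-1}\nu_{t-1}+O(\kappa d^{-11/2}\Delta),$$

where the main term is $\kappa\Delta\mathbf 1$ if $t=1$. By Lemma 2, every entry of the main term has size $\Omega(\kappa d^{-5}\Delta)$. Thus $\operatorname{sign}\tilde u_t=\nu_t$. All pairs in the block have the same mean, so its $d$ larger entries are exactly the larger members of the pairs. Subtracting the weights (8) gives $u_t^{t+1}=a_t\nu_t+O(d^{-6}\Delta)$.

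In Case I, (6) and the induction hypothesis show that each block $k>t+1$ of $Z^t$ has equal entries, and these receive equal weights. The same holds for the target block when $t<K$. ∎

Whenever Lemma 3 applies, the last line of (6) becomes

$$\tilde u=(I-W)u+\mathbb 1_{\{t=K+1\}}\,a_*\hat\nu+O\big(d^{-4}(a_*+\|u\|_\infty)\big).\tag{9}$$

The target block thus receives one small push in the direction $\hat\nu$. We show that the push grows geometrically. Put $\Pi=\lambda N(2\ell)^p$.

**Lemma 4.** *Let $\iota>0$. If $\ell$ and then $C_0$ are large enough, every run has an iterate with $t\le T+O(\log d)$ such that $\|X^t-X_*\|_F\le\iota\|X_*\|_F$ and $\mathrm P_0(X^t)\le(1+\iota)\Pi$.*

**Proof.** We argue by induction on time. The estimates below keep the target entries bounded by $3\ell$, so Lemma 3 and (9) apply at each successive step. In both cases we compare the target block with an ideal trajectory of amplitude $\gamma_t$, where $\gamma_{K+2}=a_*$. The error $e_t$ will satisfy $\|e_t\|_\infty\le d^{-2}\gamma_t$, which is part of the induction hypothesis.

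*Case I.* For $1\le t\le K$ the target entries share a value in $[\ell-\alpha,\ell]$. Apply (9) and (4) twice. Up to $O(d^{-3}a_*)$, the target entries of $X^{K+2}$ equal a number $y_{K+2}$ on the support and a number $y'_{K+2}$ off it. These numbers differ by $2a_*$, and their mean lies in $[\ell-\alpha,\ell]$.

Put $\gamma_t=(y_t-y'_t)/2$ and $R=\varepsilon_0+\alpha+2$. While $\gamma_t<\ell-R$, define

$$y_{t+1}=\ell+\gamma_t-g_t(y_t),\qquad y'_{t+1}=\ell-\gamma_t-g_t(y'_t).$$

Inductively the mean stays in $[\ell-\alpha,\ell]$, and $y'_t>\varepsilon_0+2$ before the recursion stops. By the mean value theorem,

$$\gamma_{t+1}=(1+|g_t'(\xi_t)|)\gamma_t\quad\text{for some }\xi_t\in[y'_t,y_t].$$

Here $|g_t'(\xi_t)|\ge\lambda p(1-p)(2\ell+\varepsilon_0)^{p-2}$, so $\gamma_t$ grows geometrically. Also $\gamma_{t+1}\le\gamma_t+\alpha/2$.

Let $e_t\in\mathbb R^{2N}$ be the error in the target entries, and let $e'\in\mathbb R^N$ list its half-differences. By (9) and (4), the target entries of $Z^t$ equal $\ell\pm\gamma_t$ with errors $\pm(I-W)e'+O(d^{-3}\gamma_t)$. These errors are $o(\gamma_t)$. Hence the support lies above the other target entries in both $X^t$ and $Z^t$, and each of the two groups receives a permutation of its own weights. No target entry is truncated, because $\ell-\gamma_t>R$.

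On the interval containing the target entries, $g_t$ has Lipschitz constant $|g_t'(\xi_t)|+O(\gamma_t)$. Both norms below are permutation invariant, so (4) yields

$$\begin{aligned}
\|e_{t+1}\|_{\rm av}&\le L_t\|e_t\|_{\rm av}+O(d^{-3}\gamma_t),\\
\|e_{t+1}\|_\infty&\le L_t\|e_t\|_\infty+\sqrt d\,\|e_t\|_{\rm av}+O(d^{-3}\gamma_t),
\end{aligned}\qquad L_t=\frac{\gamma_{t+1}}{\gamma_t}\big(1+O(\gamma_t)\big).\tag{10}$$

*Case II.* Write $g=g_0$. Suppose that the target and padding entries of $X^t$ have size at most $\delta$. Their weights are then $\alpha-O(\delta)$. For $t\le K$, the target entries of $Z^t$ are $\alpha-d^{-3}a_*+O(d^{-4}a_*)$, and they are shrunk to zero. Thus the supposition holds up to $t=K+1$. By (9), $X^{K+2}$ equals $a_*+O(d^{-3}a_*)$ on the support, and its other target entries have size at most $\delta$.

Put $R=\ell^{(1+3p)/4}$. While $\gamma_t<2\ell-R$, define

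$$\gamma_{t+1}=(1-h/2)\gamma_t+\alpha-g(\gamma_t).$$

The relative increment $(\alpha-g(\gamma))/\gamma-h/2$ decreases in $\gamma$, because $g$ is convex. At $\gamma=2\ell-R$ it is at least $\big(\alpha R/(2\ell)-g(\gamma)\big)/\gamma$. This is a positive constant for large $\ell$, since $R/\ell^p\to\infty$. Hence $\gamma_t$ grows geometrically. Also $\gamma_{t+1}\le\gamma_t+\alpha$.

Let $e_t\in\mathbb R^N$ be the error on the support. The target entries of $Z^t$ equal $\alpha+(1-h/2)\gamma_t+o(\gamma_t)$ on the support and $\alpha-h\gamma_t/2+o(\gamma_t)$ off it. The latter lie in $(0,g(\delta))$ and are again shrunk to zero. The former exceed $\alpha$ and receive a permutation of their own weights. Their error before shrinkage is

$$\tfrac12(1-h)e_t+\tfrac12\hat\nu\circ(I-W)(\hat\nu\circ e_t)+O(d^{-3}\gamma_t),$$

where $\circ$ is the entrywise product. Convexity gives

$$|g(x)-g(\gamma_t)|\le|x-\gamma_t|\,\frac{\alpha-g(\gamma_t)}{\gamma_t}\qquad(x\ge0).$$

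So (10) holds here too, with $L_t=\gamma_{t+1}/\gamma_t$.

*Both cases.* Since $a_*=\Omega(d^{-63})$ and $\gamma_t$ grows geometrically, the recursion stops after $O(\log d)$ steps, and $\sum_t\gamma_t=O(1)$. Dividing (10) by $\gamma_{t+1}$ and iterating gives

$$\|e_t\|_{\rm av}/\gamma_t=O(d^{-3}\log d),\qquad\|e_t\|_\infty/\gamma_t=O(d^{-5/2}\log^2d).$$

This closes the induction.

At the stopping time the target entries are $y+o(1)$ on the support and $y'+o(1)$ off it, where

$$2\ell-R-\alpha\le y\le2\ell,\qquad0\le y'\le\varepsilon_0+\alpha+2 .$$

By (4), $\langle u,Wu\rangle=o(N)$. The clock, relay and padding entries contribute $o(N)$ to $\mathrm P_0(X^t)$ and to $\|X^t-X_*\|_F^2$. The error bound follows for large $\ell$, because $R/\ell\to0$. Finally,

$$\mathrm P_0(X^t)/N\le\lambda(2\ell)^p+\lambda(y')^p+h\big(\tfrac{y+y'}2-\ell\big)^2+o(1).$$

The third term is at most $\alpha^2$ in Case I and $\alpha\ell^{(3p-1)/2}$ in Case II. So the second and third terms are negligible against $\ell^p$ for large $\ell$. ∎

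## 6. Matrices with a small objective value

We next show that a nearly optimal matrix, diagonal or not, must reveal part of $\nu$.

**Lemma 5.** *There is $c_p\in(0,1/2)$, depending only on $p$, with the following property. Let $\iota>0$, and let $\ell$ and then $C_0$ be large enough. Then $\mathrm P_0\ge(1-\iota)\Pi$ everywhere. On $\mathcal E$, every $X$ with $\mathrm P_0(X)\le(1+2c_p)\Pi$ satisfies $|\langle\operatorname{sign}\bar u,\nu\rangle|>d/10$.*

**Proof.** Mirsky's inequality [13] states that $\|X-Y\|_F^2\ge\sum_i(\sigma_i(X)-\sigma_i(Y))^2$. Apply it with the diagonal matrix $Y=X-X^\circ$, and put

$$\varphi(x)=\min_\xi\big\{\lambda|\xi|^p+\tfrac12(\xi-x)^2\big\}.$$

It follows that $\mathrm P_0(X)/\Pi$ is at least the average, over the target pairs $(x,x')$, of

$$\psi(x,x')=\frac{\varphi(x)+\varphi(x')+h\big(\frac{x+x'}2-\ell\big)^2}{\lambda(2\ell)^p}.$$

Suppose $\psi\le2$, and let $2\ell a$ and $2\ell a'$ attain the minima defining $\varphi(x)$ and $\varphi(x')$. Then $|a|^p+|a'|^p\le\psi$. Since $h\ell^2\ge\alpha\ell/2$, the three quantities $a-x/(2\ell)$, $a'-x'/(2\ell)$ and $a+a'-1$ tend to zero uniformly as $\ell\to\infty$.

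The function $|a|^p+|1-a|^p$ is continuous and coercive, and it attains its minimum $1$ only at $0$ and $1$. Put $\theta=\beta/12$. By compactness there is $\omega\in(0,1)$, depending only on $p$, such that for large $\ell$,

$$\psi\ge1-\iota\ \text{ always},\qquad\psi\ge1+\omega\ \text{ if }\ \Big|\tfrac{|x-x'|}2-\ell\Big|>\theta\ell .\tag{11}$$

This proves the first claim.

Set $c_p=\omega c_0/200$. We may assume $\iota\le c_p$. Let $\mathrm P_0(X)\le(1+2c_p)\Pi$. Call the pair with coordinate $u^{(i)}_j$ *bad* if

$$\big||u_j^{(i)}|-\ell\big|>\theta\ell\quad\text{or}\quad|u_j^{(i)}-\bar u_j|>\theta\ell .$$

By (11), the first alternative holds for a fraction at most $3c_p/\omega$ of the pairs. By the last term of (3), the second holds for a fraction at most $4\lambda(2\ell)^p/(\theta\ell)^2$. For large $\ell$, the bad fraction is therefore at most $c_0/10$.

Let $J$ be the set of indices $j$ whose $M$ copies are all bad. Then $|J|\le c_0d/10\le s/2$. With $\nu'=\operatorname{sign}\bar u$, we have $|\bar u_j-\ell\nu'_j|\le2\theta\ell$ for $j\notin J$. If $|\langle\nu',\nu\rangle|\le d/10$, Lemma 2 gives

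$$\|G\bar u\|\ge\beta\ell d-3\sqrt d\cdot2\theta\ell\sqrt d=\beta\ell d/2 .$$

Then $f(X)\ge N\beta^2\ell^2/72>2\Pi$ for large $\ell$, a contradiction. ∎

## 7. Analysis of arbitrary algorithms

**Lemma 6.** *Let an algorithm make fewer than $2T$ calls of width $B$, and let $\bar u$ be formed from its output. With probability $1-o(1)$, uniformly over algorithms,*

$$|\langle\bar u,\nu\rangle|\le0.1\sqrt d\,\|\bar u\|,\qquad|\langle\operatorname{sign}\bar u,\nu\rangle|\le d/10 .$$

**Proof.** Fix the random seed, and assume that exactly $2T-1$ calls are made. No measurement in (3) contains a product of two hidden matrices. A call can therefore be answered by one round of simultaneous queries, at most $B$ to each hidden matrix or its transpose. Add a last round in which $G$ is applied to $\bar u$ and $\operatorname{sign}\bar u$.

There are now $2T$ rounds, and each hidden matrix receives at most $q=2TB+1\le3\sqrt d$ queries. Let $v=\nu/\sqrt d$, and let $V_{2T+1}$ be the span of all vectors to which $G$ is applied. It suffices to show that the event

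$$F=\{\|P_{V_{2T+1}}v\|>0.1\}$$

has probability $o(1)$.

*Step 1: an independent $G$.* Let $\Pr_0$ be the law under which $G$ is standard Gaussian and independent of the $O_j$. Define unit vectors

$$x_0=\nu_1/\sqrt d,\qquad x_{2k-1}=O_{2k-1}x_{2k-2},\qquad x_{2k}=\operatorname{sign}(O_{2k}x_{2k-1})/\sqrt d .$$

Then $x_{2T}=v$. Add $O_jx_{j-1}$ to the history in round $j$. This is one more adaptive query, so the conditioning rules still apply. For $j\le2T$, let $V_j$ be the subspace on which $O_j$ is known after $j-1$ rounds.

We claim that, outside probability $2Te^{-c_0d}$, the norm $\|P_{V_{j+1}}x_j\|$ is at most $0.1$ for all even $j\le2T$ and at most $0.11$ for all odd $j<2T$. For $j=0$ this holds because $V_1=\{0\}$.

For the step to $j$, condition on the first $j-1$ rounds and on all hidden matrices other than $O_j$. This fixes the queries of round $j$, and hence fixes $V_{j+1}$. By (F1), $O_jx_{j-1}$ has the form in Lemma 1, with $\|\mu\|=\|P_{V_j}x_{j-1}\|$. Take $U=V_{j+1}$. The first assertion of Lemma 1 handles odd $j$, and the second handles even $j$. A union bound proves the claim, and so

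$$\Pr\nolimits_0(F)\le2Te^{-c_0d}.$$

*Step 2: the actual $G$.* The actual law has density

$$D=\rho^{-s}\exp\big(-\tfrac12(\rho^{-2}-1)\|Gv\|^2\big)$$

with respect to $\Pr_0$. Partition $F$ into events $F_j$, where $j$ is the first round in which the projection of $v$ onto the span of the vectors submitted to $G$ has norm above $0.1$. The event $F_j$ is determined by $O_1,\dots,O_{2T}$ and the first $j-1$ rounds. Condition on these data.

On $F_j$, rule (F2) shows that under $\Pr_0$ the vector $Gv$ is Gaussian with covariance $r^2P_{Y^\perp}$, where $0.99\le r^2\le1$ and $\dim Y\le q$. A nonzero mean only decreases the expectation of $D$. The conditional expectation of $D$ is thus at most

$$\rho^{-s}\big(1+(\rho^{-2}-1)r^2\big)^{-(s-q)/2}\le\rho^{-q}r^{-s}\le d^{4q}e^s .$$

Summing over $j$ gives $\Pr(F)\le2Td^{4q}e^{s-c_0d}=o(1)$, because $s\le c_0d/4$ and $q\le3\sqrt d$. ∎

## 8. Proofs of the main results

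**Proof of Theorems 1 and 2.** Take $\iota=\eta/3$. Choose $\ell$ and then $C_0$ large enough for the preceding lemmas. Since $d=C_0(TB)^2$, the size, the rank and the permitted error $\delta$ are as stated. Lemma 5 and (5) give $\min\mathrm P_0\ge\|b\|^2/C$.

On $\mathcal E$ we have $\|\mathcal A\|\le1$, and (5) gives the noise bound. The rest of (a) follows from Lemmas 4 and 5, because $(1+\iota)/(1-\iota)\le1+\eta$.

For (b), assume $\mathcal E$ and the conclusion of Lemma 6. The first inequality of that lemma gives $\|\bar u-\ell\nu\|^2\ge0.99\ell^2d$. Therefore

$$\|\hat X-X_*\|_F^2\ge2M\|\bar u-\ell\nu\|^2\ge1.98N\ell^2=0.495\|X_*\|_F^2 .$$

Its second inequality and Lemma 5 give $\mathrm P_0(\hat X)>(1+2c_p)\Pi$. On the other hand, $\min\mathrm P_0\le\mathrm P_0(X_*)=\Pi+o(N)$ by (5). This proves (b). ∎

**Proof of Corollary 1.** Let $p<1$. Running ORNNM and returning its best iterate gives the upper bound. For the lower bound, apply Theorem 1 with accuracy $\min\{c_p/2,1/10\}$ and $T=t-\lceil C\log(2tB)\rceil$. If $T<1$ there is nothing to prove. Otherwise, with probability at least $0.8$, we have $\|\mathcal A\|\le1$ and an algorithm with fewer than $2T$ calls has

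$$\mathrm P_0(\hat X)-\min_{j\le t}\mathrm P_0(X^j)\ge\tfrac{c_p}2\min\mathrm P_0\ge\tfrac{c_p}{2C}\|b\|^2 .$$

Take $\eta_0=c_p/(4C)$ and then enlarge $C$.

For $p=1$, iteration (2) is the proximal gradient method, and each step decreases $\mathrm P_0$ by at least $\frac12\|X^{j+1}-X^j\|_F^2$. By the Cauchy–Schwarz inequality, $\|X^j\|_F^2\le j\|b\|^2$. After $k$ iterations from zero, FISTA has objective value at most $\mathrm P_0(X)+2\|X\|_F^2/(k+1)^2$ for every $X$. This is [4, Theorem 4.4], whose proof applies to any comparison point. Take $X$ to be the best of $X^0,\dots,X^t$ and $k=\lceil\sqrt{2t/\eta}\,\rceil$. ∎

## 9. Conclusions

For every $0<p<1$ and sufficiently small fixed tolerance, matching $t$ iterations of the original RNNM algorithm takes $2t-O(\log t)$ operator calls in the worst case, against the $2t$ calls of the algorithm itself. Randomization, polynomially wide parallel calls and unlimited auxiliary computation do not change this.

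The hard operators are specially designed, and we have not optimized the polynomial bound on their size. The result does not contradict the savings observed in [1], and it makes no claim about Gaussian measurements or matrix completion. It shows that a guarantee of such savings in operator calls requires further assumptions on the problem.
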